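\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Bup}{B_{\uparrow}}
\newcommand{\Bdown}{B_{\downarrow}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Federated Sampling under Isoperimetry\\ Cannot Be Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

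\begin{document}
\maketitle

\begin{abstract}
In federated sampling, a server must draw a sample from $\pi\propto\exp(-F)$ on $\R^d$, where $F$ is the average of $L$-smooth losses held by different devices. If $\pi$ satisfies the log Sobolev inequality with constant $\mu$, simulating the Langevin diffusion takes about $\kappa=L/\mu$ communication rounds. We prove that no protocol with polynomially long messages does better, up to logarithmic factors. The bound allows unlimited local computation and shared random seeds. It holds for two devices, in polylogarithmic dimension, even when the minimizers of $F$ and a warm start are known in advance. We also prove that $\tilde\Omega(\kappa d)$ bits must travel in each direction, again on instances whose optimization needs no communication. In the oracle model, the same construction shows that parallel sampling needs $\tilde\Omega(\kappa)$ rounds, and that sampling under a Cheeger inequality with constant $\psi$ needs $\tilde\Omega(L/\psi^2)$ queries.
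\end{abstract}

\section{Introduction}

In federated learning the data stay on the devices, and the cost of training is dominated by their exchanges with a server. The Bayesian form of the task is to sample from the posterior $\pi\propto\exp(-F)$, where $F$ is the training loss. Sun, Salim and Richt\'arik~\cite{sun} showed that this is possible with compressed messages and without convexity: their algorithm, Langevin-MARINA, converges when $\pi$ satisfies the log Sobolev inequality (LSI). They observed that it communicates more than the optimizer MARINA~\cite{marina} from which it is derived, because the server has to send the Gaussian noise. They asked whether this cost can be avoided by compressing the noise or by sharing a random seed.

We study how much communication remains once every such saving has been made. The Langevin diffusion gives a benchmark. It mixes in time $1/\mu$, where $\mu$ is the LSI constant, and its drift changes on the time scale $1/L$, where $L$ is the smoothness constant. Following it should therefore take about $\kappa=L/\mu$ exchanges of one vector. There are many ways in which one could hope to do better. Momentum replaces $\kappa$ by $\sqrt\kappa$ in convex problems. A device knows its loss entirely and can compute for a long time between two rounds. A long message can serve many chains at once. One can also optimize first, and start the sampler close to $\pi$.

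We prove that under LSI these methods, in any combination, reduce the worst-case number of rounds by at most a polylogarithmic factor.

\subsection{Related Work}

Federated Langevin algorithms with compressed messages are analyzed under strong convexity in~\cite{vono} and under LSI in~\cite{sun,elf}. Compressors whose error is exactly Gaussian, and can serve as the Langevin noise, are constructed in~\cite{hegazy}. A Hamiltonian method that uses fewer rounds is given in~\cite{liang}. The parallel Langevin algorithm of Anari, Chewi and Vuong~\cite{acv} uses $\tilde O(\kappa)$ rounds under LSI. For strongly convex $F$, there are samplers that need only $\tilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start~\cite{yuan}.

In optimization, the analogue of LSI is the Polyak--\L{}ojasiewicz condition~\cite{chewistromme}. Under it, first order methods cannot be accelerated, on one machine~\cite{yue} or on several~\cite{bai}. These bounds come from the difficulty of finding the minimizer, which is absent from our instances. For strongly log-concave sampling at fixed $\kappa$, Dogariu~\cite{dogariu} proves that $\Omega(\log d)$ rounds of oracle queries are necessary.

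The result nearest to ours is due to Zhou and Suzuki~\cite{zhousuzuki}. They prove that sampling under LSI from a warm start needs $\Omega(\kappa)$ gradient queries in total when $d\gtrsim\log^2\kappa$. Their target hides mass in rare spherical caps. A single batch of polynomially many queries finds the caps, so their instance does not force many rounds. Our bound loses logarithmic factors, but it counts rounds and it applies to devices that know their own loss. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Model & Known in advance & Complexity\\
\hline
\cite{acv} & oracle or federated & warm start & $O(\kappa\log(\kappa d))$ rounds\\
\hline
\cite{zhousuzuki} & oracle & minimizer, warm start & $\Omega(\kappa)$ queries in total\\
\hline
\textbf{This paper} & oracle or federated & minimizer, warm start & $\tilde\Omega(\kappa)$ rounds\\
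\hline
\textbf{This paper} & federated & minimizer & $\tilde\Omega(\kappa d)$ bits each way\\
\hline
\end{tabular}
\caption{Sampling to constant accuracy under LSI. Our bounds allow polynomially many queries or uploaded bits.}
\label{tab}
\end{table}

Our proof uses several earlier ideas. Layered graphs with random labels are a standard source of query lower bounds in quantum complexity~\cite{childs,gilyen}. Hiding narrow Gaussians under a wide one appears in~\cite{ge}, and our analysis of the mixture follows the decomposition method of~\cite{madras,ge}. We pass from queries to communication by the simulation of G\"o\"os, Pitassi and Watson~\cite{gpw}. Such simulations are known to preserve rounds~\cite{cfkmp}, and they have been applied to continuous problems such as Nash equilibria~\cite{babichenko}. We reprove the simulation because our bound on the server's messages uses its inner structure.

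\subsection{Contributions}

We consider arbitrary randomized protocols for sampling from a smooth target that satisfies LSI.
\begin{itemize}
\item We determine the round complexity up to logarithmic factors. It is $\kappa$, even from a warm start (Theorem~\ref{thm:rounds} and Proposition~\ref{prop:upper}).
\item We prove that the devices must upload, and the server must broadcast, $\tilde\Omega(\kappa d)$ bits (Theorem~\ref{thm:bits}). This limits what shared seeds or compression of the noise can achieve.
\item We prove that the parallel sampler of~\cite{acv} has nearly optimal depth, and that the square in Cheeger's inequality is a cost that every sampling algorithm pays in the worst case (Corollary~\ref{cor:oracle}).
\end{itemize}
The main new tool is a smooth target, split between two devices, that encodes a hidden graph with only a polylogarithmic loss in its isoperimetric constants.

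\subsection{Paper organization}

Section~\ref{sec:prelim} states the problem and recalls some functional inequalities. Section~\ref{sec:fl} defines protocols and constructs the hard instances. Section~\ref{sec:main} contains the main results and Section~\ref{sec:ccl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical problem}

There are $n\ge2$ devices. Device $i$ holds a function $F_i:\R^d\to\R$ that is $L$-smooth, meaning that $\nabla F_i$ is $L$-Lipschitz. The target is
\[
\pi\propto\exp(-F),\qquad F=\frac1n\sum_{i=1}^nF_i .
\]
A \emph{warm start} is a probability measure $\nu$ with $\nu\le3\pi$.

\subsection{Sampling and isoperimetry}

We write $H_\pi(\rho)=\int\log\frac{d\rho}{d\pi}\,d\rho$ for the Kullback--Leibler divergence and $J_\pi(\rho)=\int\|\nabla\log\frac{d\rho}{d\pi}\|^2d\rho$ for the relative Fisher information. The Total Variation distance is $\norm{\rho-\pi}_{TV}=\sup_A|\rho(A)-\pi(A)|$, and $W_2$ is the 2-Wasserstein distance.

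\begin{assumption}[LSI]\label{as:lsi}
For every probability measure $\rho$, we have $H_\pi(\rho)\le\frac1{2\mu}J_\pi(\rho)$.
\end{assumption}

Let $\kappa=L/\mu\ge1$. We denote by $\cF(n,d,L,\mu)$ the class of $L$-smooth instances $(F_1,\dots,F_n)$ that satisfy Assumption~\ref{as:lsi} and have $\nabla F_i(0)=0$ for all $i$.

We say that $\pi$ satisfies the \emph{Cheeger inequality} with constant $\psi$ if
\[
\psi\,\inf_{c\in\R}\int|g-c|\,d\pi\le\int\norm{\nabla g}d\pi
\]
for all bounded $C^1$ functions $g$ with bounded gradient. We use three standard facts.
\begin{enumerate}
\item[(F1)] The Cheeger inequality implies $\Var_\pi(g)\le C_P\int\norm{\nabla g}^2d\pi$ with $C_P=4/\psi^2$~\cite{cheeger}.
\item[(F2)] If this Poincar\'e inequality holds and $H_\pi\le\frac A2J_\pi+D$, then LSI holds with $1/\mu=A+(1+D/2)C_P$ \cite[Proposition 5.1.3]{bgl}.
\item[(F3)] If $\gamma$ is $\lambda$-strongly log-concave and $h$ is Lipschitz, then
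\[
\int\Big|g-\int g\,d\gamma\Big|\,d\gamma\le\frac2{\sqrt\lambda}\int\norm{\nabla g}d\gamma,
\qquad
|\Cov_\gamma(g,h)|\le\frac{\mathrm{Lip}(h)}{\lambda}\int\norm{\nabla g}d\gamma .
\]
\end{enumerate}
Both parts of (F3) follow from the identity $\Cov_\gamma(g,h)=\int_0^\infty\!\int\langle\nabla g,\nabla P_th\rangle\,d\gamma\,dt$, where $P_t$ is the Langevin semigroup of $\gamma$. One combines it with the bounds $\norm{\nabla P_th}^2\le\lambda\norm h_\infty^2/(e^{2\lambda t}-1)$ and $\norm{\nabla P_th}\le e^{-\lambda t}\mathrm{Lip}(h)$ of \cite[Theorem 4.7.2]{bgl}.

\section{Federated learning}\label{sec:fl}

\subsection{Protocols}

\begin{definition}[Protocol]
All parties share an infinite random string. In each of $K$ rounds, the server first broadcasts a bit string, computed from the random string and the earlier uploads. Each device $i$ then uploads a bit string, computed from $F_i$, the random string and the broadcasts so far. At the end the server outputs a point of $\R^d$. Computation is unrestricted. Messages are self-delimiting: given the random string and the broadcasts so far, the possible next messages of a party form a prefix-free set. We denote by $\Bup$ and $\Bdown$ the worst-case total numbers of uploaded and broadcast bits.
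\end{definition}

Local steps, control variates, compression and client sampling all fit this definition. A broadcast is counted once, although it reaches every device. When $\Bdown$ is unrestricted, the server can forward all uploads, so allowing it to broadcast real numbers would add no power.

\begin{definition}[Accuracy]
An algorithm is \emph{accurate} on a family of instances if, on each of them, the law $\rho$ of its output satisfies at least one of
\[
\norm{\rho-\pi}_{TV}\le\tfrac13,\qquad H_\pi(\rho)\le\tfrac15,\qquad W_2(\rho,\pi)\le L^{-1/2}.
\]
\end{definition}
By Pinsker's inequality, the second condition implies the first.

\subsection{Example of a federated sampling algorithm: parallel Langevin}

The algorithm of~\cite{acv} solves the Langevin equation on time windows of length $1/(10L)$ by Picard iteration. One iteration evaluates many gradients at once, so it takes one round.

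\begin{proposition}[consequence of~\cite{acv}]\label{prop:upper}
Let $\int\norm x^2d\nu\le d/\mu$. There is a protocol with $K=O(\kappa\log(2\kappa d))$ and $\Bup\le n(2\kappa d)^{O(1)}$ that is accurate on all instances of $\cF(n,d,L,\mu)$ for which $\nu$ is a warm start.
\end{proposition}

\subsection{Hard instances}\label{sec:hard}

Let $m$ be a sufficiently large multiple of $100$, and let $\ell$ be an integer with $2\le\ell\le2^{m/100}$. In the end, $m$ will be logarithmic and $\ell$ will be about $\sqrt\kappa$. We write $\poly(m)$ for $m^C$, where $C$ is an absolute constant that may change from line to line.

\subsubsection{A layered graph}

Let $w=2^{m/4}$. The vertex set $V$ consists of layers $V_0,\dots,V_{20\ell}$ of size $w$. Any two consecutive layers are joined by two uniformly random perfect matchings, all independent. Double edges are allowed. A vertex of $V_j$ has \emph{level} $j$, and it is \emph{far} if $j\ge2\ell$.

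Vertices have distinct labels in $\{\pm1\}^m$. The labels of $V_0$ form a fixed set $P$ with $P=-P$. The other labels are drawn uniformly without replacement from the complement of $P$. A vertex with level $j$ and label $a$ has \emph{address} $(j\bmod2,a)$.

The graph is stored in a table $z$ with one \emph{record} $z(s,a)\in\{\pm1\}^{4(m+1)}$ for each $(s,a)\in\{0,1\}\times\{\pm1\}^m$. A record has four slots $(f_j,b_j)\in\{\pm1\}\times\{\pm1\}^m$. At the address of a vertex, the first slots are \emph{filled}: they have $f_j=1$, and the $b_j$ list the labels of the neighbors, with multiplicity, in lexicographic order. Every other slot in the table is \emph{blank} and has all its entries equal to $-1$.

A \emph{query algorithm} reads records in batches, choosing each batch from the earlier answers. A batch is \emph{productive} if it contains the address of a vertex outside $V_0$ that has not been queried before.

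\begin{proposition}\label{prop:graph}
Let $r=\lfloor\ell^2/(18m)\rfloor$. A randomized algorithm that makes at most $2^{m/20}$ queries has probability at most $2^{-m/10}$ of querying a far vertex within its first $r$ productive batches.
\end{proposition}

The far vertices begin only $2\ell$ steps from $V_0$. However, the algorithm cannot tell up from down, so the level diffuses along every path that it explores.

\subsubsection{A Gaussian mixture}

We draw the graph in $\R^{2m}$, whose points we write as $x=(x^0,x^1)$ with $x^s\in\R^m$. Let $[y,y']_s$ be the point with $x^s=y$ and $x^{1-s}=y'$. The vertex with address $(s,a)$ is placed at $m[a,0]_s$. Each of its filled slots $(1,b)$ gives a \emph{half-edge} $t\mapsto m[a,tb]_s$, $t\in[0,1]$. The two halves of an edge meet at $t=1$. Along a half-edge, the block $x^s$ keeps displaying the label $a$.

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_{2m})$ and let $\phi=\phi_1$. Put $\sigma_i=(1+1/m)^i$, let $T$ be the first index with $\sigma_T\ge m^2$, and from now on let $\sigma=\sigma_T$. Let $\cT=\{0,1/m^2,2/m^2,\dots,1\}$ and $N=80\ell w|\cT|$. Define
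\begin{align*}
p_*(x)&=N\phi(x)+\sum_{a\in P}\sum_{t\in\cT}\phi(x-m[ta,0]_0)+\sum_{i=1}^T\phi_{\sigma_i}(x),\\
p_0(x)&=p_*(x)+\sum_{\text{half-edges }(s,a,b)}\ \sum_{t\in\cT}\phi(x-m[a,tb]_s).
\end{align*}
The last sum has exactly $N$ terms. The function $p_*$ does not depend on the graph. Its first term provides the warm start. Its second term joins the origin to $V_0$ by \emph{spokes}. Its third term, the \emph{tower}, covers the tails of all the other Gaussians.

Because of the tower, $p_0(x)$ can be computed almost exactly from the two records $z(s,\sign x^s)$. Here $\sign$ acts coordinatewise, with $\sign0=1$. For $\zeta=(\zeta_0,\zeta_1)\in[-1,1]^{8(m+1)}$, with $\zeta_s$ divided into slots $(f_{sj},b_{sj})$, define
\begin{equation}\label{eq:p}
p(x,\zeta)=p_*(x)+\sum_{s=0}^1\sum_{j=1}^4e^{-m^2(1-f_{sj})}\sum_{a\in\{\pm1\}^m}\sum_{t\in\cT}\phi(x-m[a,tb_{sj}]_s).
\end{equation}
This function does not depend on the graph either. Lemma~\ref{lem:local} shows that it is close to $p_0(x)$ when $\zeta$ holds the two records.

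\subsubsection{Splitting the target between the devices}

We call the individual bits $z_i$ of the table \emph{cells}. For each cell $i$, a first party, Alice, holds a pointer $X_i\in\{\pm1\}^{20m}$. A second party, Bob, holds a function $Y_i:\{\pm1\}^{20m}\to\{\pm1\}$. Write $Y[X]=(Y_i(X_i))_i$, and let $\mathbb P_z$ be the uniform distribution on the pairs with $Y[X]=z$.

We add a variable $u\in\R^q$, with $q=160m(m+1)$, which has room for the pointers of two records. Alice's loss will pull $u$ towards these pointers, and Bob's loss will read them. Fix a smooth $\chi_1:\R\to[0,1]$ that equals $0$ for $|t|\le1/4$ and $1$ for $|t|\ge1/2$. For a vector $y$ of any length, put $\chi(y)=\prod_j\chi_1(y_j)$. Given $x$, $s\in\{0,1\}$ and $h\le4(m+1)$, let $i$ be the $h$-th cell of the record at $(s,\sign x^s)$. For $y=(y_{sh})\in\R^q$, set
\[
\xi_{sh}(x)=\chi(x^s/m)\,X_i,\qquad
\hat\zeta_{sh}(x,y)=\chi(x^s/m)\,\chi(y_{sh})\,Y_i(\sign y_{sh}).
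\]
Both maps are smooth, because $\chi$ vanishes near every change of sign. Fix a smooth compactly supported $\eta:\R\to\R$ with $\eta(t)=t$ on $[-1,1]$, and apply it coordinatewise. For $R\ge1$, define
\begin{align*}
F_A(x,u)&=\tfrac12\norm u^2-R^3\langle\eta(u/R^2),\xi(x)\rangle+\tfrac12R^2\norm{\xi(x)}^2,\\
F_B(x,u)&=-\log p\big(x,\hat\zeta(x,u/R)\big).
\end{align*}
Note that $F_A=\frac12\norm{u-R\xi(x)}^2$ when $\norm u_\infty\le R^2$. If $d>2m+q$, we add to $F_A$ half the squared norm of the remaining coordinates. The loss $F_A$ depends only on $X$, and $F_B$ depends only on $Y$.

\begin{proposition}\label{prop:target}
There are absolute constants $C_1,C_2>0$ such that the following holds with $R=m^{C_1}$ and $L_0=m^{C_2}$. Let $z$ be the table of any graph as above, let $Y[X]=z$, and let $\pi\propto e^{-F}$ with $F=F_A+F_B$.
\begin{enumerate}
\item[(a)] The functions $3F_A$ and $3F_B$ are $L_0$-smooth, and their gradients vanish at $0$.
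\item[(b)] The target satisfies LSI with constant $\mu_0=1/(\ell^2L_0)$, and the Cheeger inequality with constant $\sqrt{\mu_0}$.
\item[(c)] The set of global minimizers of $F$ does not depend on $(X,Y)$. The standard Gaussian on $\R^d$, conditioned on $\norm x_\infty\le m/4$, is a warm start.
\item[(d)] Let $\cA$ be the set of points such that $(s,\sign x^s)$ is the address of a far vertex for some $s$. If $\norm{\rho-\pi}_{TV}\le1/3$ or $W_2(\rho,\pi)\le1$, then $\rho(\cA)\ge1/10$.
\end{enumerate}
\end{proposition}

So the condition number is $\ell^2\poly(m)$, and an accurate sampler has to find a far vertex. The next proposition says that the devices cannot search for one better than a query algorithm does.

\begin{proposition}[after~\cite{gpw}]\label{prop:sim}
Let the table have $M$ cells, with $2^m\le M\le2^{2m}$. Consider a deterministic $K$-round protocol with $\Bup\le2^{m/100}$, in which some devices hold $X$ and the others hold $Y$. There exist a set-valued function $I$ and a randomized algorithm that reads at most $\Bup$ cells of $z$, in at most $K$ batches, with the following property. For every $z$, the algorithm can be coupled with a run of the protocol on $(X,Y)\sim\mathbb P_z$ so that, with probability at least $1-2^{-m/2}$:
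\begin{enumerate}
\item[(i)] the algorithm and the protocol have the same output;
\item[(ii)] the set of cells that are read is $I(X,\delta)$, where $\delta$ is the sequence of broadcasts.
\end{enumerate}
\end{proposition}

Since $X$ alone is independent of $z$, property (ii) will let us charge each visited vertex to the broadcasts.

\section{Lower bounds}\label{sec:main}

We begin with the number of rounds. In this section, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:rounds}
Let $n\ge2$, $B\ge2$ and $\Lambda=(C\log(\kappa B))^C$. Assume that $\kappa\ge\Lambda$ and $d\ge C\log^2(\kappa B)$. There is a finite family of instances in $\cF(n,d,L,\mu)$ such that:
\begin{itemize}
\item all the losses $F$ have the same global minimizers;
\item the targets have a common warm start $\nu$, with $\int\norm x^2d\nu\le d/\mu$;
\item all the targets satisfy the Cheeger inequality with constant $\sqrt\mu$.
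\end{itemize}
Every protocol with $\Bup\le B$ that is accurate on this family has
\[
K>\kappa/\Lambda .
\]
\end{theorem}

There is no restriction on $\Bdown$. Some restriction on $\Bup$ is needed, since the devices could otherwise upload their losses in one round. Take $B=(n\kappa d)^c$ for a large constant $c$. Then Theorem~\ref{thm:rounds} and Proposition~\ref{prop:upper} show that the optimal number of rounds is $\kappa$, up to a power of $\log(n\kappa d)$. Even a budget of $\exp(\kappa^{o(1)})$ bits leaves $\kappa^{1-o(1)}$ rounds necessary.

We next bound the volume of communication, for any number of rounds.

\begin{theorem}\label{thm:bits}
Let $n\ge2$, $B\ge2$ and $\Lambda'=(C\log(\kappa dB))^C$. Assume that $\kappa,d\ge\Lambda'$. There is a finite family in $\cF(n,d,L,\mu)$, whose losses $F$ all have the same global minimizers, on which every accurate protocol with $\Bup\le B$ has
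\[
\min\{\Bup,\Bdown\}\ge\kappa d/\Lambda' .
\]
\end{theorem}

\begin{remark}
A shared seed lets the devices generate the Gaussian noise themselves, as suggested in~\cite{sun}. Theorem~\ref{thm:bits} shows that the server must still broadcast the equivalent of $\kappa$ full vectors, up to logarithms, even if the devices upload polynomially more. On the same instances, minimizing $F$ needs no communication.
\end{remark}

The construction also applies to a single machine with an oracle. We let one oracle call return the exact values and all the derivatives of the losses at one point.

\begin{corollary}\label{cor:oracle}
On the family of Theorem~\ref{thm:rounds}, every accurate algorithm that makes at most $B$ oracle calls needs more than $\kappa/\Lambda$ adaptive rounds.
\end{corollary}

Taking $\mu=\psi^2$ and $B=\kappa$, we find that a sequential sampler needs $\tilde\Omega(L/\psi^2)$ oracle calls under the Cheeger inequality with constant $\psi$, even from a warm start. By (F1), the proximal sampler achieves $\tilde O(dL/\psi^2)$ calls~\cite{ccsw}, so this is nearly tight in polylogarithmic dimension. For comparison, a finite Markov chain can be lifted to one whose mixing time is roughly the inverse of its conductance~\cite{clp}. That lift is built from global knowledge of the chain. Corollary~\ref{cor:oracle} rules out such a gain for general algorithms that learn the target through an oracle.

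\section{Conclusion}\label{sec:ccl}

Under LSI, simulating the Langevin diffusion uses a nearly optimal number of communication rounds, and $\tilde\Omega(\kappa d)$ bits must be sent in each direction. Both bounds persist when the optimization problem has already been solved. Accelerated federated samplers therefore need more than smoothness and isoperimetry, for instance convexity.

We have not optimized the logarithmic factors. We also do not prove an upper bound matching Theorem~\ref{thm:bits}, or determine how the number of bits grows with the number of devices.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

We use \cite[Theorem 13]{acv}. Suppose that gradients are computed with error at most $2\varepsilon\sqrt\mu$. Use windows of length $1/(10L)$, each with $G\ge7\max\{\kappa d/\varepsilon^2,\kappa^2\}$ grid points and at least $2+\log G$ Picard iterations. The theorem states that, started from $\nu$, the algorithm has Total Variation error at most $\varepsilon$ after $10\kappa\log(2H_\pi(\nu)/\varepsilon^2)$ or more windows.

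Take $\varepsilon=1/4$ and note that $H_\pi(\nu)\le\log3$. The initial point and the Brownian motion come from the shared string, and the server forwards all uploads, so every party knows the iterates. Each device rounds the coordinates of its gradients to multiples of $\sqrt{\mu/d}$, which gives an error of at most $\sqrt\mu/2$.

Since $\norm{\nabla F_i(x)}\le L\norm x$, one round multiplies the largest norm of an iterate by at most $1.1$, and adds a rounding error and a Brownian increment. With probability at least $11/12$, all iterates therefore have norm at most $1.1^K(2\kappa d)^{O(1)}/\sqrt L$. Each uploaded number then takes $O(K+\log(2\kappa d))$ bits. We abort otherwise, so the total error is at most $1/3$.\qed

\subsection{Proof of Proposition~\ref{prop:graph}}

Let $Q=2^{m/20}$ and note that $|V|\le21\cdot2^{0.26m}$. We stop the algorithm after its $r$-th productive batch.

\emph{Step 1: labels cannot be guessed.} Modify the oracle so that it answers truthfully only at vertices of $V_0$ and at vertices listed in the answers to earlier batches. It returns a blank record elsewhere. At the start of a batch in the modified run, the labels of all other vertices are uniformly distributed among the unused labels. So the two runs differ with probability at most $Q|V|/(2^m-|V|)$. We continue with the modified oracle, and ignore repeated queries.

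\emph{Step 2: the explored graph is a forest.} Process the queries one at a time, exposing edges and labels only when they are needed. Call a vertex \emph{seen} once it has been queried or listed. At most $5Q$ vertices are seen. A newly exposed edge ends at a uniform vertex of the adjacent layer among those still free in its matching, and all unseen vertices are free. Hence it ends at a seen vertex with probability $O(Q/w)$.

Consider the following \emph{forest process}. A query to an unseen vertex of $V_0$ creates a root of level $0$. A queried node gets one new child for each of its edges other than the edge to its parent. The children are created in uniformly random order. Each gets an independent label, uniform in $P$ at level $0$ and uniform in $\{\pm1\}^m$ at other levels. The process halts if a label is repeated, or if a label at a positive level falls in $P$.

Each of the at most $4Q$ edge exposures can be coupled with its counterpart in the forest process, with failure probability $O(Q/w+|V|2^{-m})$. The total error of Steps 1 and 2 is $O(2^{-0.15m})$.

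\emph{Step 3: levels diffuse.} Let $v_i$ be the $i$-th node created in the forest process. Let $E_i$ be the event that $v_i$ has level $\ell$ and gets a descendant of level $0$ or $2\ell$. Levels change by $\pm1$ along edges, so a far node can appear only if some $E_i$ occurs.

Fix $i$ and alter the process as follows. If $v_i$ has level $\ell$, treat all its descendants as nodes of intermediate level, whatever their actual level in $\mathbb Z$. That is, they get uniform labels in $\{\pm1\}^m$, and three children when queried. Two of these children continue in the direction of the last step, and a uniformly chosen one reverses it. The altered process agrees with the original one until $E_i$ occurs, so $E_i$ has the same probability in both.

In the altered process, the choices of reversing children below $v_i$ affect neither the answers nor the stopping rules. Condition on all the other randomness. This fixes at most $5Q$ descendants of $v_i$. Each is at most $r$ generations below $v_i$, because each generation needs a new productive batch.

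Take one such descendant. Let $\epsilon_1,\dots,\epsilon_t\in\{\pm1\}$ be the changes of level on the path from $v_i$ to it, and let $\epsilon_0$ be the step into $v_i$. Then $\E[\epsilon_j\mid\epsilon_0,\dots,\epsilon_{j-1}]=\epsilon_{j-1}/3$, and
\[
\sum_{j=1}^t\Big(\epsilon_j-\frac{\epsilon_{j-1}}3\Big)=\frac23\sum_{j=1}^t\epsilon_j+\frac{\epsilon_t-\epsilon_0}3 .
\]
The left side is a martingale whose increments have conditional range $2$. If $|\sum_{j=1}^t\epsilon_j|\ge\ell$, its absolute value is at least $\frac23(\ell-1)\ge\ell/3$. By the Azuma--Hoeffding inequality, this has probability at most $2e^{-\ell^2/(18r)}\le2e^{-m}$.

Summing over descendants and over $i$ gives at most $50Q^2e^{-m}$. Together with the error of Steps 1 and 2, this is at most $2^{-m/10}$.\qed

\subsection{Proof of Proposition~\ref{prop:target}}

We first study the mixture $\pi_0\propto p_0$.

\begin{lemma}\label{lem:mixture}
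The measure $\pi_0$ satisfies the Cheeger inequality with constant $1/(\ell\poly(m))$.
\end{lemma}

\begin{proof}
Write $p_0=\sum_\alpha\gamma_\alpha$ as a sum of Gaussian probability densities, counting $N\phi$ as $N$ components. For a test function $g$, let $g_\alpha=\int g\gamma_\alpha$, $D_\alpha=\int\norm{\nabla g}\gamma_\alpha$ and $c=\int g\phi$. By (F3),
\[
\int|g-g_\alpha|\gamma_\alpha\le2\sigma D_\alpha .
\]
Call two components \emph{adjacent} if $\int\min(\gamma_\alpha,\gamma_\beta)\ge1/8$. Integrating $|g_\alpha-g_\beta|\le|g-g_\alpha|+|g-g_\beta|$ against this minimum gives
\[
|g_\alpha-g_\beta|\le16\sigma(D_\alpha+D_\beta).
\]
Consecutive components on a half-edge or a spoke are adjacent, since their centers are at distance $m^{-1/2}$. Consecutive components of the tower are adjacent, since $\phi_{\sigma_i}\ge e^{-2}\phi_{\sigma_{i-1}}$.

Keeping one matching between each pair of consecutive layers splits $V$ into $w$ paths, each with one vertex per level. For each path, form a group from the components on all half-edges at its vertices and on the spoke to its vertex in $V_0$. Form one more group from the tower and one of the $N$ copies of $\phi$. Each remaining copy of $\phi$ is a group by itself.

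The groups partition the components. Each group is connected under adjacency, contains a component equal to $\phi$, and has at most $100\ell|\cT|$ elements. For $\alpha$ in a group $\mathcal G$, a simple path to $\phi$ gives $|g_\alpha-c|\le32\sigma\sum_{\beta\in\mathcal G}D_\beta$. Therefore
\[
\int|g-c|\,p_0\le\sum_\alpha\big(2\sigma D_\alpha+|g_\alpha-c|\big)\le\big(2\sigma+3200\,\sigma\ell|\cT|\big)\int\norm{\nabla g}p_0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
Let $U(x,\zeta)=-\log\big(p(x,\zeta)/\phi_\sigma(x)\big)$.
\begin{enumerate}
\item[(i)] On $\R^{2m}\times[-1,1]^{8(m+1)}$, the function $U$ and its first two derivatives are bounded by $\poly(m)$.
\item[(ii)] Let $(x,\zeta)$ be in this set, and suppose that $\zeta_s=z(s,\sign x^s)$ for each $s$ with $\min_j|x^s_j|\ge m/2$. Then $|p(x,\zeta)-p_0(x)|\le e^{-m}p_0(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $U=-\log(1+\sum_\alpha e^{-E_\alpha})$, with at most $4^m$ terms. Each $E_\alpha$ is a quadratic polynomial in $(x,\zeta)$ with coefficients bounded by $\poly(m)$. Every component other than $\phi_\sigma$ has variance at most $\sigma_{T-1}^2$, and $\sigma_{T-1}^{-2}-\sigma^{-2}\ge2/(m\sigma^2)$. Hence
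\[
E_\alpha\ge\norm x^2/\poly(m)-\poly(m),
\]
which bounds $U$. With the weights $\omega_\alpha=e^{-E_\alpha}/(1+\sum_\beta e^{-E_\beta})$, we have
\[
\nabla U=\sum_\alpha\omega_\alpha\nabla E_\alpha,\qquad
\nabla^2U=\sum_\alpha\omega_\alpha\big(\nabla^2E_\alpha-\nabla E_\alpha\nabla E_\alpha^\top\big)+\nabla U\nabla U^\top .
\]
Both are bounded by $\poly(m)(1+\norm x^2)\sum_\alpha\omega_\alpha$. The sum of the weights is always at most $1$, and it is at most $e^{-\norm x}$ once $\norm x\ge\poly(m)$. This proves (i).

(ii) Every center $c$ in~\eqref{eq:p} or in $p_0$ has $\norm c^2\le2m^3\le\sigma^2$. Using $\norm x^2\le2\norm{x-c}^2+2\norm c^2$, we get
\begin{equation}\label{eq:tail}
\phi(x-c)\le e\,\sigma^{2m}e^{-\norm{x-c}^2/4}\,\phi_\sigma(x).
\end{equation}
Index the terms of $p-p_*$ by $(s,j,a,t)$. Index those of $p_0-p_*$ in the same way, with a zero term when slot $j$ of $z(s,a)$ is blank.

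Suppose that $\norm{x^s-ma}_\infty\le m/2$. Then $\zeta_s=z(s,a)$. For a filled slot, the two terms with this index are equal. For a blank slot, the term of $p$ carries the factor $e^{-2m^2}$. If instead $\norm{x^s-ma}_\infty>m/2$, both centers are at distance more than $m/2$ from $x$.

In all cases, by~\eqref{eq:tail}, the two terms differ by at most $e\,\sigma^{2m}e^{-m^2/16}\phi_\sigma(x)$. There are $8\cdot2^m|\cT|$ indices, $\sigma^{2m}=e^{O(m\log m)}$, and $\phi_\sigma\le p_0$. This proves (ii).
\end{proof}

We now prove the proposition. Under $\pi$, the coordinates beyond the first $2m+q$ are independent standard Gaussians. We omit them, except that in (b) we count them as part of $u$.

\emph{The marginal of $x$.} The maps $\xi$ and $\hat\zeta$, and their first two derivatives, are bounded by $\poly(m)$. By Lemma~\ref{lem:local}(i), so are those of $\Phi(x,y)=U(x,\hat\zeta(x,y))$. None of these maps involves $R$, and
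\[
F_B(x,u)=-\log\phi_\sigma(x)+\Phi(x,u/R).
\]
Let $u_x=R\xi(x)$. Both $F_A$ and $\nabla_uF_A$ vanish at $(x,u_x)$, and $\|\nabla_u^2F_A-I\|=O(1/R)$ everywhere. We can therefore choose $C_1$ so that, for all $x$ and $u$,
\begin{equation}\label{eq:fiber}
\norm{\nabla_uF(x,u_x)}\le\frac1m,\qquad\norm{\nabla_u^2F(x,u)-I}\le\frac1{mq}.
\end{equation}
If $\min_j|x^s_j|\ge m/2$, then $\xi_{sh}(x)=X_i$ and $\hat\zeta_{sh}(x,\xi(x))=Y_i(X_i)=z_i$. So Lemma~\ref{lem:local}(ii) gives $|e^{-F(x,u_x)}-p_0(x)|\le e^{-m}p_0(x)$. By~\eqref{eq:fiber}, Taylor's formula at $u_x$ bounds $F(x,\cdot)$ above and below by quadratics. Integrating them gives, uniformly in $x$,
\begin{equation}\label{eq:marginal}
\int e^{-F(x,u)}du=\big(1+O(1/m)\big)Z_q\,p_0(x),\qquad Z_q=\int_{\R^q}e^{-\norm u^2/2}du .
\end{equation}

\emph{Proof of (a).} Each of $F_A$ and $F_B$ is a quadratic form plus a function that is bounded, together with its first two derivatives, by $\poly(m)$. This gives smoothness for $C_2$ large. On the set $\Omega=\{\norm x_\infty\le m/4\}$ we have $\xi=0$ and $\hat\zeta=0$, so
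\begin{equation}\label{eq:public}
F_A=\tfrac12\norm u^2,\qquad F_B=-\log p(x,0)\qquad\text{on }\Omega .
\end{equation}
These functions are even, because $P=-P$. Their gradients vanish at $0$.

\emph{Proof of (b).} For a test function $g$, let $\bar g(x)=\E_\pi[g\mid x]$. By~\eqref{eq:fiber}, the conditional law of $u$ given $x$ is $\frac12$-strongly log-concave. So (F3) gives $\int|g-\bar g|\,d\pi\le3\int\norm{\nabla g}d\pi$. Moreover,
\[
\nabla\bar g(x)=\E_\pi[\nabla_xg\mid x]-\Cov_\pi(g,\nabla_xF\mid x).
\]
For a unit vector $v$, the function $\langle v,\nabla_xF\rangle$ is $\poly(m)$-Lipschitz in $u$. The second part of (F3) then gives $\norm{\nabla\bar g(x)}\le\poly(m)\,\E_\pi[\norm{\nabla g}\mid x]$. By~\eqref{eq:marginal}, the margin$ $al density of $x$ is within a factor $2$ of $\pi_0$. Applying Lemma~\ref{lem:mixture} to $\bar g$, we obtain
\[
\inf_c\int|g-c|\,d\pi\le\int|g-\bar g|\,d\pi+\inf_c\int|\bar g-c|\,d\pi\le\ell\poly(m)\int\norm{\nabla g}d\pi .
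\]
This is the Cheeger inequality. By (F1), $C_P\le\ell^2\poly(m)$.

Next, write $F=\norm x^2/(2\sigma^2)+\norm u^2/2+G$, where $G$ and $\nabla G$ are bounded by $\poly(m)$. The Gaussian $\gamma\propto e^{-(F-G)}$ satisfies LSI with constant $\sigma^{-2}$. For every $\rho$,
\begin{align*}
H_\pi(\rho)&\le H_\gamma(\rho)+2\norm G_\infty\le\frac{\sigma^2}2J_\gamma(\rho)+2\norm G_\infty\\
&\le\sigma^2J_\pi(\rho)+\sigma^2\norm{\nabla G}_\infty^2+2\norm G_\infty .
\end{align*}
The last two terms are at most $\poly(m)$. By (F2), LSI holds with constant $1/(\ell^2\poly(m))$. This proves (b) for $C_2$ large.

\emph{Proof of (c).} We have $\int p_0=2N+w|\cT|+T\le2.02N$, and $e^{-F}\ge N\phi(x)e^{-\norm u^2/2}$ on $\Omega$. By~\eqref{eq:marginal}, the standard Gaussian density is at most $2.1\pi$ on $\Omega$. The Gaussian measure of $\Omega$ tends to $1$ as $m$ grows, so the conditioned Gaussian is a warm start.

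For every $y\in\R^m$, we have $\sum_{a}e^{-\norm{y-ma}^2/2}\le(1+e^{-m^2/2})^m\le2$. So for $\norm x_\infty>m/4$ and any $\zeta$,
\[
p(x,\zeta)\le\phi(0)\big(Ne^{-m^2/32}+w|\cT|+T+16|\cT|\big)\le\tfrac12N\phi(0)\le\tfrac12e^{-F(0)} .
\]
By~\eqref{eq:fiber}, such an $x$ has $\min_uF(x,u)\ge F(x,u_x)-m^{-2}>F(0)$. All global minimizers therefore lie in $\Omega$. There, by~\eqref{eq:public}, $F$ does not depend on $(X,Y)$.

\emph{Proof of (d).} Let $\cA'\subseteq\cA$ be the set where $\norm{x^s-ma}_\infty\le m/2$ for the address $(s,a)$ of some far vertex. At least $0.9N$ components of $p_0$ lie on half-edges at far vertices. Each gives $\cA'$ mass at least $1-2me^{-m^2/8}$. By~\eqref{eq:marginal} and $\int p_0\le2.02N$, we get $\pi(\cA')\ge0.44$.

If $\norm{\rho-\pi}_{TV}\le1/3$, then $\rho(\cA)\ge0.44-1/3>1/10$. Points at distance less than $m/2$ from $\cA'$ belong to $\cA$. So if $W_2(\rho,\pi)\le1$, Markov's inequality gives $\rho(\cA)\ge0.44-4/m^2>1/10$.\qed

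\subsection{Proof of Proposition~\ref{prop:sim}}

Write $B=\Bup$. In each round, list first the bits uploaded by the devices holding $X$, which we attribute to Alice, and then the other bits, which we attribute to Bob. If the protocol is specified only for some inputs, extend it arbitrarily and stop it after $B$ uploaded bits.

\emph{Step 1: a refined run.} We maintain a rectangle $\cX\times\cY$ containing the input, and a set $I$ of \emph{pinned} cells. Initially the rectangle contains all inputs and $I$ is empty. A nonempty set $S$ of unpinned cells is \emph{heavy} if, for some $\alpha$, more than a fraction $2^{-10m|S|}$ of $\cX$ has $X_S=\alpha$. We call $\cX$ \emph{dense} if no set is heavy.

A move of Bob consists of sending one bit, after which $\cY$ is restricted to the inputs that would have sent it. A move of Alice consists of sending one bit, restricting $\cX$ likewise, and running the following loop. While $\cX$ is not dense, choose an inclusion-maximal heavy set $S$ and a corresponding $\alpha$, by a fixed rule that depends only on $(\cX,I)$.
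\begin{itemize}
\item If Alice's input has $X_S\ne\alpha$, delete from $\cX$ all inputs that take the value $\alpha$ on $S$.
\item Otherwise, keep only those inputs and add $S$ to $I$. Restrict $\cY$ to the inputs that have the same values $(Y_i(\alpha_i))_{i\in S}$ as Bob's input.
\end{itemize}
The second case ends the loop. Indeed, if $S'$ were heavy afterwards, then $S\cup S'$ would have been heavy before.

After each move, $\cX$ is dense, and $\cX\times\cY$ is exactly the set of inputs with the same history. The evolution of $(\cX,I)$ depends only on $X$ and the broadcasts. Its final value defines $I(X,\delta)$.

\emph{Step 2: $\cY$ stays large.} Call $\cY$ \emph{large} if it contains at least a fraction $2^{-4M}$ of Bob's inputs. For fixed $X$, the possible final sets $\cY$ partition Bob's inputs into at most $2^{B+M}$ parts. So for independent uniform $X$ and $Y$, the final $\cY$ fails to be large with probability at most $2^{B-3M}$. The law $\mathbb P_z$ is obtained by conditioning on an event of probability $2^{-M}$, and $B\le M$. Under $\mathbb P_z$, the set $\cY$ is therefore large throughout the run, except with probability $2^{-M}$.

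\emph{Step 3: both marginals are nearly uniform.} Consider a state reached under $\mathbb P_z$, with $\cX$ dense and $\cY$ large. Let $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$ each contain at least half of the elements. For a nonempty set $S$ of unpinned cells, define
\[
h(Y)=\E_{X\sim\cX'}\prod_{i\in S}Y_i(X_i),
\]
where $X$ is uniform on $\cX'$. This is a polynomial of degree $|S|$ in the entries of $Y$, and its coefficients are the probabilities of the values of $X_S$. By density, $\norm h_2^2\le2\cdot2^{-10m|S|}$, where norms refer to the uniform distribution on all of Bob's inputs.

Hypercontractivity gives $\norm h_k\le k^{|S|/2}\norm h_2$ for $k\ge2$ \cite[Theorem 9.21]{odonnell}. The set $\cY'$ has measure at least $2^{-5M}$. H\"older's inequality with $k=5M$ yields
\[
|\E_{Y\sim\cY'}h(Y)|\le2\norm h_{5M}\le3\theta^{|S|},\qquad\theta=\sqrt{5M}\,2^{-5m}\le3\cdot2^{-4m}.
\]
The sum of these bounds over $S$ is at most $3((1+\theta)^M-1)\le2^{-m}$. The pinned cells already agree with $z$. Expanding $\prod_{i\notin I}\frac12(1+z_iY_i(X_i))$, we find that the fraction of $\cX'\times\cY'$ with $Y[X]=z$ equals $2^{|I|-M}$, up to relative error $2^{-m}$.

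Apply this to $\cX'\times\cY$ and to $\cX\times\cY$, and take the ratio. Given the state, the $\mathbb P_z$-probability of $X\in\cX'$ is within $3\cdot2^{-m}$ of $|\cX'|/|\cX|$. Taking complements extends this to all subsets of $\cX$. So the conditional law of $X$ is within Total Variation distance $3\cdot2^{-m}$ of the uniform law on $\cX$. The same argument applies to $Y$.

\emph{Step 4: the query algorithm.} The algorithm imitates the refined run. For each move of Alice it draws a fresh uniform element of $\cX$, and for each move of Bob a fresh uniform element of $\cY$. When a set $S$ is pinned, it reads $z_S$ and restricts $\cY$ by $Y_i(\alpha_i)=z_i$ for $i\in S$. It aborts if $\cY$ becomes empty or if $|I|$ would exceed $B$. At the end it computes the server's output.

Alice's moves within a round do not depend on $\cY$. They can all be sampled before any of their cells is read, so each round needs one batch.

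It remains to bound $|I|$. A simulated move of Alice shrinks $\cX$ by three factors. The first comes from her bit, and it is below $2^{-m}$ with probability at most $2\cdot2^{-m}$. The second comes from the deletions. These follow a fixed decreasing sequence of sets, so this factor is below $2^{-m}$ with probability at most $2^{-m}$. The third comes from pinning $S$, and it is at least $2^{-10m|S|}$. Since $X_I$ is constant on $\cX$, we have, except with probability $3B2^{-m}$,
\[
2^{-20m|I|}\ge\frac{|\cX|}{2^{20mM}}\ge2^{-2mB}\,2^{-10m|I|},
\]
and hence $|I|\le B$.

By Steps 2 and 3, the algorithm and the refined run can be coupled move by move. The total failure probability is at most $2^{-M}+6B2^{-m}\le2^{-m/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

Let $m$ be the smallest admissible value with $2^{m/100}\ge\kappa B$, and let $\ell=\lfloor\sqrt\kappa/L_0\rfloor$. Then $m=O(\log(\kappa B))$ and $L_0/\mu_0\le\kappa$. For $C$ large, the assumptions give $d\ge2m+q$, $\ell\ge2$ and $r\ge2\kappa/\Lambda$.

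Split the devices into two groups of sizes $n_A=\lfloor n/2\rfloor$ and $n_B=n-n_A$. Give the loss $\frac n{n_A}F_A$ to each device of the first group, and $\frac n{n_B}F_B$ to each device of the second. Both factors are at most $3$, and the average loss is $F_A+F_B$. Finally, multiply the argument of every loss by $\sqrt{L/L_0}$. This multiplies the smoothness constant, the LSI constant and the squared Cheeger constant by $L/L_0$.

The family consists of these instances, for all tables $z$ and all pairs with $Y[X]=z$. By Proposition~\ref{prop:target}(a)--(c), it lies in $\cF(n,d,L,\mu)$ and has the three stated properties. The warm start has second moment at most $dL_0/L\le d/\mu$.

Suppose that an accurate protocol has $\Bup\le B$ and $K\le\kappa/\Lambda$. Draw the graph at random and then $(X,Y)\sim\mathbb P_z$. In the unscaled coordinates, accuracy gives Total Variation error at most $1/3$, or $W_2$ error at most $L_0^{-1/2}\le1$. By Proposition~\ref{prop:target}(d), the output lies in $\cA$ with probability at least $1/10$. Fix the shared random string so that this remains true.

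Run the algorithm of Proposition~\ref{prop:sim}, reading a whole record whenever it reads a cell. Add a last batch that queries the two addresses $(s,\sign x^s)$ of the output. This algorithm makes at most $B+2\le2^{m/20}$ queries in at most $K+1\le r$ batches. It queries a far vertex with probability at least $1/10-2^{-m/2}$, which contradicts Proposition~\ref{prop:graph}.\qed

\subsection{Proof of Theorem~\ref{thm:bits}}

Choose $m$ and $\ell$ as above, but with $2^{m/100}\ge\kappa dB$. Let $k=\lfloor d/(2m+q)\rfloor$. For $C$ large, we have $k\ge1$, $r\ge100$ and $kr/20\ge\kappa d/\Lambda'$.

Place $k$ independent copies of the construction on disjoint blocks of coordinates, giving the spare coordinates to the last copy. Add their losses, then distribute and rescale them as before. The target is a product measure, so its LSI constant is unchanged. Smoothness, the gradients at $0$ and the common minimizers are also preserved. The combined table has $k(m+1)2^{m+3}$ cells, which is between $2^m$ and $2^{2m}$.

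Consider an accurate protocol with $\Bup\le B$. Let $\Xi$ be the number of copies in which its output belongs to that copy's set $\cA$. Taking marginals does not increase Total Variation or Wasserstein distances, so $\E\,\Xi\ge k/10$ by Proposition~\ref{prop:target}(d). Fix the shared string so that this remains true, and apply Proposition~\ref{prop:sim} to the combined table.

Call a vertex \emph{hidden} if it lies outside the layer $V_0$ of its copy. We claim that the query algorithm visits at most $\min\{\Bup,\Bdown\}$ hidden vertices, except with probability $O(2^{-m/2})$. The bound $\Bup$ is immediate.

For the other bound, fix a set of at most $B$ addresses. Any $t$ given addresses all belong to hidden vertices with probability at most $(|V|/(2^m-|V|))^t$. So the set contains $t$ or more hidden vertices with probability at most
\[
\big(2B|V|2^{-m}\big)^t\le2^{-mt/2}.
\]
Under $\mathbb P_z$, the input $X$ is uniform for every $z$, so it is independent of the graphs. Condition on $X$. There are at most $2^{\Bdown}$ broadcast sequences $\delta$ of length at most $\Bdown$, and hence at most that many candidates $I(X,\delta)$ of size at most $B$. A union bound with $t=\Bdown+1$, together with Proposition~\ref{prop:sim}(ii), proves the claim.

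Now let the algorithm also query the two addresses of its output in each copy. Apply Proposition~\ref{prop:graph} to one copy, treating the other tables as internal randomness. Except with probability $2^{-m/10}$, an output in $\cA$ for this copy implies that more than $r$ of its hidden vertices were queried. Summing over the copies gives
\[
\frac k{10}\le\E\,\Xi\le\frac{\min\{\Bup,\Bdown\}+2k}{r}+O\big(k2^{-m/10}\big).
\]
Since $r\ge100$, we conclude that $\min\{\Bup,\Bdown\}\ge kr/20\ge\kappa d/\Lambda'$.\qed

\subsection{Proof of Corollary~\ref{cor:oracle}}

In a neighborhood of a point $(x,u)$, the losses depend only on the pairs $(X_i,Y_i)$ for the cells of the two records at $(s,\sign x^s)$. Under $\mathbb P_z$, the pairs are independent across cells, and the law of $(X_i,Y_i)$ depends only on $z_i$. So an oracle call can be answered by two record queries, sampling each pair when it is first needed.

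Append a batch that queries the two addresses of the output. An accurate algorithm with at most $B$ calls and at most $\kappa/\Lambda$ rounds then becomes a query algorithm with at most $2B+2\le2^{m/20}$ queries and at most $r$ batches. By Proposition~\ref{prop:target}(d), it queries a far vertex with probability at least $1/10$. This contradicts Proposition~\ref{prop:graph}.\qed

\end{document}
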